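# Sharp Noise Rejection by All Local Solutions of Empirical Variational Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

In fully observed *matrix factorization* (MF) with spherical noise and priors, the *empirical variational Bayesian* (EVB) method has a non-zero local solution only if a singular value reaches $(\sqrt L+\sqrt M)\sigma$. This threshold comes from a deterministic calculation, yet it is exactly the edge of the noise spectrum. In this paper, we show that the agreement is a case of a general inequality. The inequality holds at *every* stationary point of the variational free energy, for *any* pattern of missing entries, *any* entrywise noise variances, and *any* row and column prior covariances. We only require the prior variance of an entry to be smaller than the noise variances by a polylogarithmic factor. It follows that, if the assumed noise level slightly exceeds the true one, the standard EVB iteration removes every component of pure noise from every initialization. The constant in the inequality is optimal.

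## 1 Introduction

*Variational Bayesian* (VB) matrix factorization is a common tool for low-rank estimation from incomplete data [10, 12, 20]. When the prior variances are learned together with the posterior, unnecessary components tend to vanish. This effect is called *automatic relevance determination* (ARD) [2].

For a fully observed $L\times M$ matrix with spherical noise and priors, Nakajima, Sugiyama and Tomioka [15] solved the VB and EVB problems analytically. Their Lemma 3 shows that a non-zero EVB local solution requires a singular value of at least
$$\underline\gamma=(\sqrt L+\sqrt M)\sigma .$$
No random matrix enters their derivation. Nevertheless, $\underline\gamma$ is the upper edge of the Marčenko–Pastur law, as noted in the later analysis of rank recovery [16]. Thus even the *local* solutions of EVB reject noise, with no margin to spare.

Is this an accident of the solvable model? Since there is no margin, one might expect missing entries or unequal noise levels to break it. The analytic solution and its refinements [14, 16] cannot decide the question, because they rest on the singular value decomposition. Beyond that setting, Wang and Stephens [20] observed that EVB is conservative, since its bound on the evidence is exact for the null model. That argument concerns the value of the free energy. It does not constrain local minima that are worse than the null solution, where an iterative algorithm may stop. With a fixed prior, VB is known to report structure in uninformative data [9].

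In this paper, we first prove that, on pure noise, the correlation between the data and the VB estimator is at most $1+o(1)$ times the posterior second moment of the matrix. The bound is non-asymptotic and uniform over stationary points and hyperparameters. The observation pattern need not be random, regular, connected or dense.

We next apply the bound to EVB, whose stationary points satisfy the reverse inequality. This gives an ARD guarantee for all local solutions. The solvable model attains the bound, so **it is a worst case for noise rejection**. To our knowledge, no such guarantee with the optimal constant was known for general observation patterns.

## 2 Bayesian Matrix Factorization

This section sets up the model and writes the VB and EVB equations in a convenient form.

### 2.1 Formulation

Let $U=BA^\top$ with $A=(\boldsymbol a_1,\dots,\boldsymbol a_H)\in\mathbb R^{M\times H}$ and $B=(\boldsymbol b_1,\dots,\boldsymbol b_H)\in\mathbb R^{L\times H}$. Entries are observed on an arbitrary fixed non-empty set $\Omega$. The model consists of the independent distributions
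$$V_{ij}\sim\mathcal N(U_{ij},\sigma_{ij}^2)\ \ ((i,j)\in\Omega),\qquad \boldsymbol a_h\sim\mathcal N(0,c_{a_h}^2K_a),\qquad \boldsymbol b_h\sim\mathcal N(0,c_{b_h}^2K_b).$$
The matrices $K_a,K_b$ are fixed and normalized so that $0\prec K_a,K_b\preceq I$. We put $c_h=c_{a_h}c_{b_h}$ and $C=\mathrm{diag}(c_1,\dots,c_H)$.

Let $w_{ij}=\sigma_{ij}^{-2}$ on $\Omega$ and $w_{ij}=0$ elsewhere, and let $\bar w=\max w_{ij}$. We write $(Z,Z')_w=\sum w_{ij}Z_{ij}Z'_{ij}$ and $\|Z\|_w^2=(Z,Z)_w$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $O(\cdot)$ hides universal constants.

The data are actually generated as
$$V=U^*+\mathcal E,\qquad \mathrm{Var}(\mathcal E_{ij})\le\rho^2\sigma_{ij}^2,$$
where $U^*$ is an arbitrary matrix and the $\mathcal E_{ij}$ are independent centered Gaussians. Except in Section 5, we assume $\rho\le1$.

### 2.2 Variational Bayesian Matrix Factorization

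We use the constraint $r(A,B)=r_A(A)r_B(B)$ of [12]. It coincides with the column-wise constraint of [15] when $H=1$. In the setting of [15], the two constraints give the same global solution for every $H$ [14]. The estimator is $\widehat U=\langle U\rangle_r$, where $\langle\cdot\rangle_r$ is the expectation over $r$.

We whiten the priors by writing $\boldsymbol a_h=c_{a_h}K_a^{1/2}\boldsymbol a_h'$ and $\boldsymbol b_h=c_{b_h}K_b^{1/2}\boldsymbol b_h'$. Then $x=(x_a,x_b)=(\mathrm{vec}\,A',\mathrm{vec}\,B')$ has a standard Gaussian prior in dimension $N=H(L+M)$. These coordinates also cover *pruned* components, for which $c_h=0$.

For $k=(i,j)\in\Omega$, let
$$y_k=\sqrt{w_{ij}}\,V_{ij},\qquad X_k=\sqrt{w_{ij}}\;C\otimes\big(K_b^{1/2}\boldsymbol e_i\boldsymbol e_j^\top K_a^{1/2}\big),\qquad \Phi_k=\begin{pmatrix}0&X_k^\top\\X_k&0\end{pmatrix},$$
so that $\sqrt{w_{ij}}\,U_{ij}=x_b^\top X_kx_a$. Define
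$$Y=\sum_ky_k\Phi_k,\qquad S(Z)=\sum_k\Phi_kZ\Phi_k .$$
The map $S$ preserves the positive semidefinite order and block-diagonality, and $\mathrm{tr}(Z'S(Z))=\mathrm{tr}(ZS(Z'))$.

Each factor of the VB posterior is Gaussian. Let $m=(m_a,m_b)$ and $\Sigma=\mathrm{diag}(\Sigma_a,\Sigma_b)$ be the mean and covariance of $x$. Let $Q=Q_m=\mathrm{diag}(m_am_a^\top,m_bm_b^\top)$ and $P=Q+\Sigma$. Up to a constant, the *VB free energy* is given by
$$2F_{\rm VB}=\Big(|y|^2-m^\top Ym+\tfrac12\mathrm{tr}(PS(P))\Big)+\big(\mathrm{tr}P-\log\det\Sigma-N\big).\tag{1}$$
The first bracket equals $\langle\|V-U\|_w^2\rangle_r$. A *VB stationary point* is a solution of
$$\Sigma^{-1}=I+S(P),\qquad Ym=\Sigma^{-1}m.\tag{2}$$
At such a point,
$$\tau:=m^\top\Sigma^{-1}m=2(V,\widehat U)_w,\qquad \Pi:=\mathrm{tr}(PS(P))=2\langle\|U\|_w^2\rangle_r .\tag{3}$$
Evaluating $\mathrm{tr}(P\Sigma^{-1})$ in two ways gives
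$$\tau-\Pi=\mathrm{tr}P-N.\tag{4}$$

### 2.3 Empirical Variational Bayesian Matrix Factorization

EVB also minimizes the free energy over the hyperparameters, which we take in the range $0\le c_{a_h}^2,c_{b_h}^2\le\bar c$. Let $\alpha_h=\langle|\boldsymbol a_h'|^2\rangle_r$ and $\beta_h=\langle|\boldsymbol b_h'|^2\rangle_r$. With the posterior of $(A,B)$ held fixed, the minimizing update is
$$c_{a_h}^2\leftarrow\min(c_{a_h}^2\alpha_h/M,\ \bar c),\qquad c_{b_h}^2\leftarrow\min(c_{b_h}^2\beta_h/L,\ \bar c).\tag{5}$$
The *iterated conditional modes* algorithm (EVB-ICM) cycles through the $a$-block of Eq.(2), its $b$-block, and Eq.(5).

An *EVB stationary point* is a VB stationary point left unchanged by Eq.(5). It satisfies $\alpha_h\ge M$ and $\beta_h\ge L$ for all $h$; for pruned components, Eq.(2) gives equality. By Eq.(4), every EVB stationary point therefore satisfies
$$(V,\widehat U)_w\ \ge\ \langle\|U\|_w^2\rangle_r .\tag{6}$$

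## 3 A Universal Inequality for Stationary Points of VBMF

In this section, we show that noise alone produces the opposite of Eq.(6).

Let
$$\eta=H\bar w\bar c^{\,2}.$$
This bounds the ratio of the prior variance of any entry of $U$ to its assumed noise variance. Then the following theorem holds.

**Theorem 1** *There is a universal constant $C_0$ with the following property. Let $0<\varepsilon\le1/2$, and assume that*
$$\eta\,\log^3(N/\varepsilon)\le\varepsilon^4/C_0.\tag{7}$$
*With probability at least $1-N^{-10}$, simultaneously for all $U^*$ and all hyperparameters in the range, every VB stationary point satisfies*
$$(1-\varepsilon)\,(V,\widehat U)_w\ \le\ \rho^2\,\langle\|U\|_w^2\rangle_r+3\,\|U^*\|_w\,(V,\widehat U)_w^{1/2}.\tag{8}$$

To interpret Eq.(7), consider spherical priors, a common noise variance $\sigma^2$, and about $d$ observations in each row and column. The scale at which VB starts to fit noise is $c_h^2\asymp\sigma^2/d$, that is, $\eta\asymp H/d$. For fixed $\varepsilon$, the theorem covers this scale once $d\gg H\log^3N$.

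The complete proof is in the Appendix. Its source of sharpness is the following deterministic lemma. For $\Sigma\succ0$ and $Q,R\succeq0$, let
$$T=\Sigma(\Sigma+R)^{-1},\quad G=\tfrac12(\Sigma+R),\quad \Psi_k=\Phi_k+T^\top\Phi_k+\Phi_kT,\quad f(Q,R)=\sum_k\mathrm{tr}(Q\Psi_kG\Psi_k).\tag{9}$$

**Lemma 2** *Let $\mathcal C$ be a non-empty compact convex set of positive semidefinite matrices. There is $R\in\mathcal C$ such that*
$$\max_{Q\in\mathcal C}f(Q,R)\ \le\ \max_{Q\in\mathcal C}\ \mathrm{tr}\big((\Sigma+Q)S(\Sigma+Q)\big).$$

**Proof:** The function $f$ is linear in $Q$ and continuous in $R$. For such a function, Ky Fan's minimax inequality [6] gives $R\in\mathcal C$ with $\max_Qf(Q,R)\le\max_Qf(Q,Q)$. It remains to bound $f(Q,Q)$.

Choose an invertible $J$ with $\Sigma+Q=JJ^\top$ and $\Sigma=J\,\mathrm{diag}(s_i)J^\top$, where $0<s_i\le1$. Put $\Phi_k'=J^\top\Phi_kJ$. For $R=Q$ we have $T=J\,\mathrm{diag}(s_i)J^{-1}$, so
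$$(J^\top\Psi_kJ)_{ij}=(1+s_i+s_j)(\Phi_k')_{ij}.$$
Using $Q=J\,\mathrm{diag}(1-s_i)J^\top$ and symmetrizing in $i$ and $j$, we obtain
$$f(Q,Q)=\sum_{k,i,j}\frac{(1+s_i+s_j)^2(2-s_i-s_j)}{4}\,(\Phi_k')_{ij}^2 .$$
Each coefficient is at most one, because
$$4-(1+s)^2(2-s)=(1-s)^2(2+s)\ge0\qquad(s\ge0).\tag{10}$$
Finally, $\sum_{k,i,j}(\Phi_k')_{ij}^2=\mathrm{tr}((\Sigma+Q)S(\Sigma+Q))$. ∎

The lemma is used as follows. Multiplying the second equation in (2) by $(m+2Tm)^\top$ gives
$$\sum_ky_k\,m^\top\Psi_km=\tau+m^\top G^{-1}m .$$
For pure noise and *deterministic* $\Psi_k$ and $G$, Lehner's bound on the spectral edge [11], combined with [1], bounds the left side by approximately $m^\top G^{-1}m+\rho^2f(Q,R)$. The terms containing $G^{-1}$ cancel, and Lemma 2 bounds what remains. Since $\Sigma$ and $Q$ depend on the data, the Appendix first divides their possible values into a small number of cells.

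## 4 Noise Rejection by Empirical VBMF

We now combine Theorem 1 with Eq.(6).

**Theorem 3** *Assume Eq.(7) and $\rho^2+\varepsilon<1$. On the event of Theorem 1, every EVB stationary point satisfies*
$$\|\widehat U\|_w^2\le\langle\|U\|_w^2\rangle_r\le\frac{9\,\|U^*\|_w^2}{(1-\varepsilon-\rho^2)^2}.$$
*In particular, if $U^*=0$, every EVB stationary point has $c_1=\dots=c_H=0$.*

**Proof:** Eqs.(6) and (8) give $(1-\varepsilon-\rho^2)(V,\widehat U)_w^{1/2}\le3\|U^*\|_w$. The bounds follow from Eq.(6) and Jensen's inequality. If $U^*=0$, then $\Pi=0$. Since $P\succ0$, all $\Phi_k$ vanish, and hence $C=0$. ∎

The bound has no additive noise term. It also determines the behavior of the algorithm.

**Corollary 4** *In the setting of Theorem 3 with $U^*=0$, EVB-ICM satisfies $C\to0$ and $\widehat U\to0$ from every initialization in the range, including those that depend on the data.*

**Proof:** We use the standard descent argument [21] for the state consisting of $m$, $\Sigma$ and the hyperparameters.

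In whitened coordinates, Eq.(5) multiplies $c_{a_h}^2$ by $t=\min(\alpha_h/M,\bar c/c_{a_h}^2)$ and divides $\boldsymbol a_h'$ by $\sqrt t$. With $\bar c/0=\infty$, this map is continuous up to $c_{a_h}=0$. It changes $2F_{\rm VB}$ by $\alpha_h(1/t-1)+M\log t$, which is negative unless $t=1$. The same holds for $\boldsymbol b_h'$. The two posterior updates are continuous and select unique block minimizers. Thus every step either fixes the state or strictly decreases $F_{\rm VB}$.

The second bracket in Eq.(1) keeps the iterates in a compact set on which $\Sigma\succ0$. Since $F_{\rm VB}$ converges, every limit point is fixed by all steps and is an EVB stationary point. By Theorem 3, it has $C=0$. ∎

When no entry is missing, the bound $\bar c$ can be removed.

**Corollary 5** *Let $U^*=0$, $L\le M$, $0<\varepsilon\le1/2$ and $\rho^2+\varepsilon<1$. Suppose that, for some $\kappa>0$, we have $w_{ij}\ge\kappa\bar w$ for all $i,j$ and $K_a,K_b\succeq\kappa I$. There is a universal $C_0'$ such that, if*
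$$L\ge C_0'(\kappa\varepsilon)^{-4}H^2\log^3(N/\varepsilon),$$
*then with probability at least $1-N^{-10}-e^{-M}$ every stationary point of EVB with $\bar c=\infty$ has $C=0$.*

**Proof:** Now $\alpha_h=M$ and $\beta_h=L$, so Eq.(6) is an equality. Call its common value $p$, and discard the pruned components.

The entrywise product $w\circ V$ has independent centered Gaussian entries of variance at most $\bar w$. Hence $\|w\circ V\|^2=O(\bar wM)$ with probability at least $1-e^{-M}$ [5]. Since $\widehat U$ has rank at most $H$,
$$p\le\|w\circ V\|\sqrt H\,\|\widehat U\|_{\rm Fro}\le\|w\circ V\|\sqrt{Hp/(\kappa\bar w)} .$$
Therefore $p=O(HM/\kappa)$.

The matrices $R_a=\langle A'^\top A'\rangle_r-MI$ and $R_b=\langle B'^\top B'\rangle_r-LI$ have zero diagonals. The change $(A',B')\to(A'\Theta,\,B'C\Theta^{-\top}C^{-1})$ preserves $U$. Stationarity of Eq.(1) at $\Theta=I$ gives $R_aC=CR_b$, so
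$$p\ge\kappa^3\bar w\,\langle\|B'CA'^\top\|_{\rm Fro}^2\rangle_r=\kappa^3\bar w\big(LM\,\mathrm{tr}\,C^2+\mathrm{tr}(R_aC^2R_a)\big).$$
It follows that $\bar w\max_hc_h^2=O(H/(\kappa^4L))$. Eq.(1) depends on the hyperparameters only through $C$, so we may take $c_{a_h}=c_{b_h}$. Theorem 3 then applies with $\eta=O(H^2/(\kappa^4L))$. ∎

## 5 Tightness in the Solvable Model

In this section, we check our bounds against the model of [15]. Let all entries be observed, with $\sigma_{ij}=1$, $K_a=I$, $K_b=I$ and $H=1$.

Eq.(2) gives $\Sigma_a=I/z_a$ and $\Sigma_b=I/z_b$, where $z_a=1+c^2\beta$ and $z_b=1+c^2\alpha$. At a non-zero stationary point, $m_a$ and $m_b$ are proportional to singular vectors of $V$ for a singular value $\gamma$ with $z_az_b=c^2\gamma^2$.

Put $t=(V,\widehat U)_w=z_a|m_a|^2=z_b|m_b|^2$. Then $\alpha=(t+M)/z_a$ and $\beta=(t+L)/z_b$, so
$$\frac{(V,\widehat U)_w}{\langle\|U\|_w^2\rangle_r}=\frac{t}{c^2\alpha\beta}=\frac{\gamma^2\,t}{(t+L)(t+M)}\ \le\ \Big(\frac{\gamma}{\sqrt L+\sqrt M}\Big)^2,\tag{11}$$
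with equality at $t=\sqrt{LM}$. At that value, the variance fractions $M/(t+M)$ and $L/(t+L)$ of the two factors sum to one. This is the equality case of Eq.(10).

Now let $V$ be pure noise of variance $\rho^2$, and let $L=M\to\infty$. The largest singular value satisfies $\gamma/(2\sqrt M)\to\rho$ [8], so the following statements hold with probability tending to one.

- **For fixed $1/\sqrt2<\rho\le1$,** the choice $c=\gamma/(\gamma^2-2M)$ and $z_a=z_b=c\gamma$ gives a VB stationary point with $t=M$. Its ratio (11) tends to $\rho^2$. Thus the coefficient $\rho^2$ in Theorem 1 is optimal, and VB with a fixed prior does fit this noise.
- **For fixed $\rho>1$,** the equation $(t+M)^2=\gamma^2t$ has a root $0<t<\gamma^2$. The choice $c^2=t/M^2$ and $z_a=z_b=1+t/M$ gives a non-zero EVB stationary point. Thus Theorem 3 fails as soon as the noise level is understated by a fixed factor.

In both cases $c^2$ is of order $1/M$, well inside the range allowed by Eq.(7).

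## 6 Discussion and Conclusion

We showed that the agreement between the EVB threshold and the noise edge reflects an inequality that survives missing entries, heteroscedastic noise and correlated priors.

There is a short explanation in the solvable model. Lehner's bound dominates the noise by matrices of the form $G^{-1}+S(G)$. The EVB conditions $\alpha=M$ and $\beta=L$ force $S(P)=S(I)$, so the posterior precision in Eq.(2) has exactly this form, with $G=I$. In general, EVB matches only $2H$ traces of $P$, and $S(P)$ can be far from $S(I)$. Lemma 2 shows that the mismatch never works in favor of the noise.

Our results have several limits. At $\rho=1$, Theorem 1 applies but does not exclude marginal EVB solutions. We have not treated noise variances learned from the same data, or the column-wise constraint with $H>1$. With missing entries, we have not removed the bound $\bar c$. Finally, Theorem 3 controls the size of the solution in the presence of a signal, but not its rank.

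## Appendix: Proof of Theorem 1

Let $\delta$ be a sufficiently small universal multiple of $\varepsilon$. Put $D=N/\delta$ and $v=\bar c\sqrt{\bar w}$, so that $\eta=Hv^2$. By taking $C_0$ large, we may assume
$$\eta\log^3D\le\delta^4/C_1\tag{12}$$
for a universal $C_1$ as large as we wish. In particular, $v\le1$. No $O(\cdot)$ below depends on $C_1$ or on the ratio $\delta/\varepsilon$.

### A.1 Preliminaries

Let $\varphi(u,x)=(u^\top\Phi_kx)_{k\in\Omega}$. Then
$$|\varphi(u,x)|\le v|u||x|,\qquad|\varphi(u,m)|^2\le2u^\top S(Q_m)u,\qquad\sum_k\big(\mathrm{tr}\,\Phi_kZ\big)^2\le2\eta\|Z\|_{\rm Fro}^2.\tag{13}$$
The first bound follows from $\|B'CA'^\top\|_{\rm Fro}\le\bar c\|A'\|_{\rm Fro}\|B'\|_{\rm Fro}$ and $|u_b||x_a|+|x_b||u_a|\le|u||x|$. The second follows from $mm^\top\preceq2Q_m$. For the third, let $Z'$ have $L\times M$ blocks $Z'_{hh'}$. Then $\mathrm{tr}(X_k^\top Z')$ is $\sqrt{w_{ij}}$ times the $(i,j)$ entry of $K_b^{1/2}(\sum_hc_hZ'_{hh})K_a^{1/2}$, and we apply Cauchy–Schwarz.

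**Lemma 6** *Let $\Psi_k$ be deterministic symmetric $N\times N$ matrices with $\|\sum_k\Psi_k^2\|\le9$ and $\sum_k(\mathrm{tr}\,\Psi_kZ)^2\le18\eta\|Z\|_{\rm Fro}^2$ for all $Z$. Let $\xi_k=\rho_kg_k$, with independent standard Gaussians $g_k$ and $0\le\rho_k\le\rho\le1$. For each fixed $G\succ0$, with probability greater than $1/2$,*
$$\sum_k\xi_k\Psi_k\preceq G^{-1}+\rho^2\sum_k\Psi_kG\Psi_k+O(\eta^{1/4}\log^{3/4}N)\,I.$$

**Proof:** We use [1, Theorem 2.1] with $t=1$, which gives the following. For symmetric $A_0,A_k$, let
$$X=A_0+\sum_kg_kA_k,\qquad X_{\rm free}=A_0\otimes1+\sum_kA_k\otimes s_k,$$
where $(s_k)$ is a free semicircular family. Put $\sigma_X^2=\|\sum A_k^2\|$ and $v_X^2=\sup_{\|Z\|_{\rm Fro}\le1}\sum_k(\mathrm{tr}A_kZ)^2$. With probability at least $1-1/e$,
$$\lambda_{\max}(X)\le\lambda_{\max}(X_{\rm free})+O\big(\sqrt{\sigma_Xv_X}\,\log^{3/4}N\big).$$

Take $A_k=\rho_k\Psi_k$ and $A_0=-G^{-1}-\sum A_kGA_k$. It suffices to show $X_{\rm free}\preceq0$, which is the easy half of Lehner's formula [11]. Write $s_k=\ell_k+\ell_k^*$, where the $\ell_k$ are isometries with orthogonal ranges, and put $W=\sum A_k\otimes\ell_k$. Then
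$$W+W^*\preceq G^{-1}\otimes1+W^*(G\otimes1)W=-A_0\otimes1 .\qquad∎$$

The next lemma is a matrix version of Maurey's empirical method [17], with importance sampling as in spectral sparsification [18].

**Lemma 7** *Fix $C$ and $0<\nu\le16D^2$. There is a set $\mathcal G_\nu$ of matrices with*
$$\log|\mathcal G_\nu|=O\big(\delta^{-2}(1+v^2\nu)H\log^2D\big)$$
*such that, whenever $|m|^2\le\nu$, some $\Gamma\in\mathcal G_\nu$ satisfies $\pm(S(Q_m)-\Gamma)\preceq\delta(I+S(Q_m))$.*

**Proof:** We treat the $b$-block $S_b$ of $S(Q_m)$; the other block is handled in the same way. Write $m_a=\mathrm{vec}\,\bar A$. Then $S_b=\sum_{j=1}^Mz_jz_j^\top\otimes W_j$, where
$$z_j=\sqrt{\bar w}\,C\bar A^\top K_a^{1/2}\boldsymbol e_j,\qquad W_j=\bar w^{-1}K_b^{1/2}\mathrm{diag}(w_{1j},\dots,w_{Lj})K_b^{1/2}\preceq I .$$
We have $\sum_j|z_j|^2\le s:=v^2\nu$.

Draw $n=\lceil20\delta^{-2}s\log D\rceil$ independent matrices. Each equals $(s/n)|z_j|^{-2}z_jz_j^\top\otimes W_j$ with probability $|z_j|^2/s$, and zero with the remaining probability. Their sum has mean $S_b$.

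After conjugation by $(I+S_b)^{-1/2}$, each centered term has norm at most $b=s/n$, and the total matrix variance is at most $b$. By the matrix Bernstein inequality [19], the norm of the deviation exceeds $\delta/2$ with probability at most
$$2N\exp\Big(-\frac{\delta^2/4}{2b+b\delta/3}\Big)<1 .$$
Take an outcome with deviation at most $\delta/2$, and round each $z_j/|z_j|$ to a fixed $D^{-4}$-net of the unit sphere of $\mathbb R^H$. This adds an error of at most $2sD^{-4}\le\delta/2$. There are at most $(1+M(3D^4)^H)^n$ rounded sums. ∎

### A.2 Main Argument

Write $y=\theta+\xi$, where $|\theta|=\|U^*\|_w$ and $\xi_k=\rho_kg_k$ as in Lemma 6. By Eq.(3), our goal is
$$(1-\varepsilon)\tau\le\rho^2\Pi+3\sqrt2\,|\theta|\sqrt\tau .\tag{14}$$
Since $|\Omega|\le N^2/4$, we have $|g|\le D$ except with probability $e^{-D^2/8}$. We work on this event and assume $m\ne0$.

**Step 1: Extreme values of $\tau$.** Eq.(13) and $S(Q)\preceq\Sigma^{-1}$ give
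$$\tau=y^\top\varphi(m,m)\le|y|\sqrt{2\tau}.$$
If $|\theta|\ge|\xi|$, this proves Eq.(14). Otherwise $|y|\le2\rho D$, and so $\tau\le8D^2$.

By Eq.(2), $\Sigma^{1/2}Y\Sigma^{1/2}$ has eigenvalue one. Hence
$$1\le\|\Sigma^{1/2}Y\Sigma^{1/2}\|_{\rm Fro}^2\le|y|^2\,\mathrm{tr}(\Sigma S(\Sigma))\le4D^2\rho^2\Pi .$$
This proves Eq.(14) when $\tau\le1/(4D^2)$. We may therefore assume
$$1/(4D^2)\le\tau\le8D^2.\tag{15}$$
Since $\Sigma\preceq I$, we also have $|m|^2\le\tau$ and $\mathrm{tr}P\le9D^2$.

**Step 2: Discretizing the hyperparameters.** Round each $c_h$ down to a multiple of $\bar cD^{-10}$, keeping $(m,\Sigma)$ fixed. Each $\Phi_k$ is linear in $C$, so the first bound in Eq.(13) applies to its change, with $vD^{-10}$ in place of $v$. Consequently:

- $Y$ changes by at most $2D^{-9}$ in norm;
- $S(P)$ changes by at most $2D^{-10}\mathrm{tr}P\le18D^{-8}$ in norm;
- $\Pi$ changes by at most $162D^{-6}\le\delta\tau$.

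From now on, $\Phi_k$, $\varphi$, $Y$, $S$ and $\Pi$ refer to the rounded $C$. In place of Eq.(2), we have
$$\|\Sigma^{-1}-I-S(Q+\Sigma)\|\le\delta,\tag{16}$$
$$|Ym-\Sigma^{-1}m|\le\delta|m|.\tag{17}$$

**Step 3: Cells.** For each rounded $C$, consider all pairs $(m,\Sigma)$, with block-diagonal $0\prec\Sigma\preceq I$, that satisfy Eqs.(15) and (16). Here $\tau=m^\top\Sigma^{-1}m$, so *this set does not depend on the data*. Its members satisfy $S(Q+\Sigma)\preceq\Sigma^{-1}$. Label each pair by:

- the integer power $\nu$ of two with $\nu/2<\tau\le\nu$;
- a matrix $\Gamma\in\mathcal G_\nu$ given by Lemma 7;
- the integer part of $q/(\delta\nu)$, where $q=\mathrm{tr}(QS(Q+2\Sigma))\in[0,2\nu]$.

A *cell* consists of the pairs with a common $C$ and a common label. The number of cells with a given $\nu$ is at most
$$(D^{10}+1)^H\,|\mathcal G_\nu|\,(2/\delta+1)\le\exp\big(O(\delta^{-2}(1+v^2\nu)H\log^2D)\big).\tag{18}$$

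Fix a cell and a representative $(m_0,\Sigma_0)$, and put $Q_0=Q_{m_0}$ and $\lambda=(1+\delta)^2/(1-\delta)^2$. We claim that every member of the cell satisfies
$$\lambda^{-1}\Sigma_0\preceq\Sigma\preceq\lambda\Sigma_0.\tag{19}$$
Let $\Lambda=\Sigma^{-1}-S(\Sigma)\succ0$, and define $\Lambda_0$ likewise. Both $\Lambda$ and $I+\Gamma$ lie between $(1\pm\delta)(I+S(Q))$. The same holds for the representative, so $\lambda^{-1}\Lambda_0\preceq\Lambda\preceq\lambda\Lambda_0$.

Let $t\ge1$ be minimal with $t^{-1}\Sigma_0\preceq\Sigma\preceq t\Sigma_0$. If $t>\lambda$, then
$$\Sigma^{-1}\preceq\lambda\Lambda_0+tS(\Sigma_0)\prec t\Sigma_0^{-1},$$
and symmetrically $\Sigma_0^{-1}\prec t\Sigma^{-1}$. This contradicts minimality and proves Eq.(19).

**Step 4: One test for each cell.** Let $\mathcal C$ be the closed convex hull of the matrices $Q_m$ in the cell. The linear constraints
$$\mathrm{tr}(Q'\Sigma_0^{-1})\le\lambda\nu,\qquad\pm S(Q'-Q_0)\preceq O(\delta)\Sigma_0^{-1}\tag{20}$$
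hold on the cell, by Eq.(19) and the common label $\Gamma$. They therefore hold for all $Q'\in\mathcal C$, and $\mathcal C$ is compact.

Let $\mathcal L(Q')=\mathrm{tr}(Q'S(Q_0+2\Sigma_0))$. Eq.(19) gives $\pm S(\Sigma-\Sigma_0)\preceq O(\delta)\Sigma_0^{-1}$. Together with Eq.(20), this shows that $\mathcal L(Q)=q+O(\delta\nu)$ on the cell. By the third label, the linear function $\mathcal L$ varies by $O(\delta\nu)$ on $\mathcal C$.

For any $Q'\in\mathcal C$ and any member $(m,\Sigma)$ of the cell, we obtain
$$\begin{aligned}\mathrm{tr}\big((\Sigma_0+Q')S(\Sigma_0+Q')\big)&=\mathrm{tr}(\Sigma_0S(\Sigma_0))+\mathcal L(Q')+O(\delta\nu)\\&\le\lambda^2\,\mathrm{tr}(\Sigma S(\Sigma))+q+O(\delta\nu)\ \le\ \lambda^2\Pi+O(\delta\nu).\end{aligned}$$
Apply Lemma 2 to $\Sigma_0$ and $\mathcal C$. It gives deterministic $R$, $T$, $G$ and $\Psi_k$ as in Eq.(9). Each $\Psi_kG\Psi_k$ is block-diagonal, so every member of the cell satisfies
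$$\sum_km^\top\Psi_kG\Psi_km=f(Q,R)\le\lambda^2\Pi+O(\delta\nu).\tag{21}$$

The matrix $T'=\Sigma_0^{-1/2}T\Sigma_0^{1/2}=\Sigma_0^{1/2}(\Sigma_0+R)^{-1}\Sigma_0^{1/2}$ satisfies $0\prec T'\preceq I$. Thus $u=m+2Tm$ obeys
$$m^\top\Psi_km=u^\top\Phi_km,\qquad |u|^2\le u^\top\Sigma_0^{-1}u\le9\,m^\top\Sigma_0^{-1}m\le9\lambda\tau .\tag{22}$$
Eqs.(13) and (19) now give
$$|\varphi(u,m)|\le\min\big(3\lambda v\tau,\ 3\sqrt2\,\lambda\sqrt\tau\big).\tag{23}$$

**Step 5: A union bound over cells.** Define
$$\Xi(g)=\sup_{(m,\Sigma)\in\text{cell}}\ m^\top\Big(\sum_k\xi_k\Psi_k-G^{-1}-\rho^2\sum_k\Psi_kG\Psi_k\Big)m .$$
We apply Lemma 6 to $\Psi_k'=\Sigma_0^{1/2}\Psi_k\Sigma_0^{1/2}$ and $G'=\Sigma_0^{-1/2}G\Sigma_0^{-1/2}$. With $\Phi_k'=\Sigma_0^{1/2}\Phi_k\Sigma_0^{1/2}$, we have
$$\Psi_k'=\Phi_k'+T'\Phi_k'+\Phi_k'T',\qquad\sum_k\Phi_k'^2=\Sigma_0^{1/2}S(\Sigma_0)\Sigma_0^{1/2}\preceq I .$$
The triangle inequality gives the first hypothesis of Lemma 6. The second follows from Eq.(13), $\|T'\|\le1$ and $\Sigma_0\preceq I$. Hence the median of $\Xi$ is at most $O(\nu\,\eta^{1/4}\log^{3/4}N)$, which is at most $\delta\nu$ by Eq.(12).

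By Eq.(23), $\Xi$ is Lipschitz in $g$ with constant $O(\min(v\nu,\sqrt\nu))$. Gaussian concentration about the median [4] gives, for a universal $C_2$,
$$\Pr(\Xi>2\delta\nu)\le\exp\Big(-\frac{\delta^2(1+v^2\nu)}{C_2v^2}\Big)\le\exp\Big(-\frac{C_1}{C_2}\,\delta^{-2}(1+v^2\nu)H\log^3D\Big).$$
For large $C_1$, the product of this bound with Eq.(18) is at most $D^{-12}$. There are $O(\log D)$ values of $\nu$. With probability at least $1-N^{-10}$, we therefore have both $|g|\le D$ and $\Xi\le2\delta\nu$ in every cell. This event depends only on the noise.

**Step 6: Conclusion.** Return to the stationary point of Step 2, and use the test for its cell. Recall that $\nu<2\tau$ and $2T^\top\Sigma_0^{-1}=G^{-1}$. By Eqs.(17), (19) and (22),
$$u^\top Ym=u^\top\Sigma_0^{-1}m+O(\delta\tau)=\tau+m^\top G^{-1}m+O(\delta\tau).$$
On the other hand, $u^\top Ym=\theta^\top\varphi(u,m)+\sum_k\xi_km^\top\Psi_km$. Step 5 and Eqs.(21) and (23) give
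$$u^\top Ym\le3\sqrt2\,\lambda|\theta|\sqrt\tau+m^\top G^{-1}m+\rho^2\lambda^2\Pi+O(\delta\tau).$$
Cancel $m^\top G^{-1}m$, divide by $\lambda^2$, and undo the rounding of $\Pi$ from Step 2. We obtain
$$(1-O(\delta))\,\tau\le\rho^2\Pi+3\sqrt2\,|\theta|\sqrt\tau .$$
By the choice of $\delta$, this implies Eq.(14). ∎
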